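# Bias and variance from a single cavity: An elementary proof of the Rocks–Mehta formulas for over-parameterized models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rocks and Mehta used the cavity method to compute the training error, test error, bias, and variance of linear regression and of a two-layer network with random nonlinear features, both trained on a nonlinear teacher. We give a short rigorous proof of their formulas. Removing one data point shows that the optimal training loss is a scalar multiple of the optimal loss of a population problem. Applying this identity to a teacher that copies one hidden feature determines the scalar, and differentiating it gives the errors. The proof assumes no result from random matrix theory and no Gaussian equivalence principle. It covers every positive regularization, the ridge-less limit, and all measurable teachers and activations of at most exponential growth. The activation need not be centered or continuous.

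## I. Introduction

The test error of a flexible model often peaks when the model first fits its training set exactly, and then falls as more parameters are added. To understand this double descent, one would like to follow the bias and the variance separately across the peak.

Rocks and Mehta [1] did so for two minimal models, with bias and variance defined by resampling the training set while the network is held fixed. Their main result is a set of exact formulas in the limit where the numbers of data points, input features, and fit parameters grow proportionally. Their derivation assumes replica symmetry and treats the nonlinear parts of the labels and features as independent noise. Here we prove the formulas without either assumption.

### A. Relation to Previous Work

Mei and Montanari [2] proved the limits of the training and test errors for spherical data by analyzing the log-determinant of a block random matrix. Adlam and Pennington [3] obtained a finer decomposition using operator-valued free probability. For a linear teacher, the bias of Ref. [1] is their $B+V_P$. Other rigorous routes use universality theorems [4], matrix Dyson equations [5], or non-asymptotic deterministic equivalents [6]. Short derivations exist at the level of rigor of physics [9, 10], but they take a Gaussian or universal description of the features as given.

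The closest proof, and the most direct one known to us, is that of Schröder, Dmitriev, Cui, and Loureiro [7]. They also remove one data point at a time. They use concentration of quadratic forms, prove an anisotropic Marchenko–Pastur law, and then derive and control further self-consistent equations for products of resolvents. Their features are assumed centered, which excludes ReLU. Our proof needs none of these three stages and no centering. In exchange, it gives the ensemble averages asserted in Ref. [1], but not the high-probability rates of Refs. [6, 7].

Several of our ingredients have earlier sources.

- The link between training and test errors is generalized cross-validation [11, 12]. Young, Montúfar, and Sonthalia [8] recently combined it with a Gaussian comparison theorem to obtain test errors from single resolvents for polynomial features.
- The description of the average predictor by an effective ridge appears in Ref. [12].
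- Fixing that ridge by summing over a basis of teachers is the conservation law of Simon *et al.* [9].
- Lipschitz concentration of resolvents [13], linearization of kernel matrices [14], and differentiation in the ridge [3, 15] are established devices.

Our contribution is to close these ideas into a complete proof, chiefly through the estimate in Lemma 3.

### B. Overview of Approach

The training residual at a data point equals its leave-one-out residual times a diagonal entry of a matrix $H$. By the Poincaré inequality, this entry is close to a constant $\chi$. Averaging the normal equations then gives

$$
\text{optimal training loss at ridge }\ell\;\approx\;\chi\times\text{optimal population loss at ridge }\ell/\chi. \tag{1}
$$

The population loss depends only on second moments, which a Hermite expansion supplies. Both losses are concave in the ridge, so their limits can be differentiated.

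### C. Summary of Major Results

- We prove the formulas of Ref. [1] for the training error, test error, bias, and variance of both models, and for the five averages from which they are built.
- We recover the ridge-less expressions and the limiting spectrum of the Hessian.
- For nonlinear random features in the ridge-less limit, we show that the bias decreases with width. The variance diverges at the interpolation threshold and decreases beyond it.

### D. Organization of Paper

Sections II and III give the definitions, Sec. IV states the results, and Sec. V interprets them. The Appendix matches our expressions to those of Ref. [1]. The complete proof is in the Supplemental Material that follows it.

## II. Theoretical Setup

We take $M,N_f,N_p\to\infty$ with $N_f/M\to\alpha_f$ and $N_p/M\to\alpha_p$, both in $(0,\infty)$. For $G\sim N(0,1)$, write $\langle h\rangle=\mathrm E\,h(G)$ and $\langle h'\rangle=\mathrm E[Gh(G)]$. The second definition does not require $h$ to be differentiable.

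Call a Borel function *admissible* if $|h(s)|\le Ce^{C|s|}$ for some $C$. This is our only regularity assumption. Some growth condition is needed for the ensemble averages to be finite, because the preactivations have exponential tails at finite size.

### A. Data Distribution (Teacher Model)

Let $x\sim N(0,I_{N_f})$, $\beta\sim N(0,I_{N_f}/N_f)$, and $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ be independent. The label is

$$
y=y^*(x)+\varepsilon,\qquad y^*(x)=f(\beta\cdot x).
$$

The function $f$ is admissible and, as in Ref. [1], centered and normalized so that $\langle f\rangle=0$ and $\langle f'\rangle=1$. Put

$$
\Delta f=\langle f^2\rangle-1,\qquad \sigma^2=\Delta f+\sigma_\varepsilon^2 .
$$

### B. Model Architectures (Student Models)

The student predicts $z(x)\cdot w$, where $z(x)=\varphi(W^Tx)\in\mathbb R^{N_p}$.

1. *Linear regression.* Here $N_p=N_f$, $W=I$, and $\varphi$ is the identity.
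2. *Random nonlinear features model.* Here $W$ is an $N_f\times N_p$ matrix of independent $N(0,1/N_f)$ entries, independent of the teacher and the data. The activation $\varphi$ is admissible and normalized so that $\langle\varphi'\rangle=1$.

In both cases, put $\Delta\varphi=\langle\varphi^2\rangle-\langle\varphi\rangle^2-1\ge0$.

### C. Fitting Procedure

The training set $\mathcal D$ consists of $M$ independent points $(x_a,y_a)$. The matrices $X$ and $Z$ have rows $x_a$ and $z_a=z(x_a)$, and $\mathbf y$ is the vector of labels. The fit is

$$
\hat w=\arg\min_w\Big\{\frac1M\|\mathbf y-Zw\|^2+\ell\|w\|^2\Big\}. \tag{2}
$$

The ridge $\ell$ may depend on $M$, provided it converges to a positive limit, which we also call $\ell$. The vector of residuals is

$$
\Delta\mathbf y=\mathbf y-Z\hat w=H\mathbf y,\qquad H=\Big(I+\frac{ZZ^T}{M\ell}\Big)^{-1}. \tag{3}
$$

This is the model of Ref. [1] in different units. Their inputs, teacher parameters, hidden weights, and fit parameters are ours multiplied by $\sigma_X/\sqrt{N_f}$, $\sigma_\beta\sqrt{N_f}$, $\sigma_W\sqrt{N_f/N_p}$, and $\sigma_\beta\sqrt{N_p}/\sigma_W$, respectively, with $\sigma_W=1$ for linear regression. Their labels and noise are ours multiplied by $\sigma_\beta\sigma_X$, and their ridge $\lambda$ satisfies $\ell=\lambda N_p/(M\sigma_W^2\sigma_X^2)$. We therefore lose nothing by setting $\sigma_X=\sigma_\beta=\sigma_W=1$.

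### D. Model Evaluation

A plain $\mathrm E$ averages over all randomness. With $(x,y)$ a fresh data point,

$$
\mathcal E_{\rm train}=\frac1M\mathrm E\|\Delta\mathbf y\|^2,\qquad \mathcal E_{\rm test}=\mathrm E\,(y-z\cdot\hat w)^2 .
$$

## III. Bias-Variance Decomposition

Let $\mathrm E_{\mathcal D}$ average over the training inputs and noise, with the teacher and $W$ fixed. Put $\bar w=\mathrm E_{\mathcal D}\hat w$ and define

$$
\mathrm{Bias}^2=\mathrm E\,(y^*-z\cdot\bar w)^2,\qquad \mathrm{Var}=\mathrm E\,\big(z\cdot(\hat w-\bar w)\big)^2 .
$$

Then $\mathcal E_{\rm test}=\mathrm{Bias}^2+\mathrm{Var}+\sigma_\varepsilon^2$.

Reference [1] expresses these quantities through five averages. One is $\langle\Delta y^2\rangle=\mathcal E_{\rm train}$, and the others are

$$
\begin{aligned}
\langle\hat w^2\rangle&=\mathrm E\|\hat w\|^2,&\qquad \langle\Delta\beta^2\rangle&=\mathrm E\|\beta-W\hat w\|^2,\\
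\langle\hat w_1\hat w_2\rangle&=\mathrm E\|\bar w\|^2,& \langle\Delta\beta_1\Delta\beta_2\rangle&=\mathrm E\|\beta-W\bar w\|^2 .
\end{aligned}
$$

## IV. Results

### A. General Solutions

For $t>0$, define positive functions $g(t)$ and $\kappa(t)$ by

$$
\text{linear regression:}\qquad g=\frac{\alpha_f}{1+t},\qquad \kappa=\frac t{1+t}, \tag{4}
$$

$$
\text{random features:}\qquad g=\frac{\alpha_p}{t+\Delta\varphi+\kappa},\qquad \kappa=\frac{\alpha_f}{\alpha_f+g}. \tag{5}
$$

Equation (5) has a unique positive solution, smooth in $t$. Indeed, it amounts to $(t+\Delta\varphi)g+\alpha_fg/(\alpha_f+g)=\alpha_p$, whose left side increases from $0$ to $\infty$ with positive derivative in $g$.

In both models, set

$$
\chi(t)=1-\alpha_p+t\,g(t).
$$

From now on, primes on $\chi$ and $\kappa$ denote derivatives in $t$. We have $\chi(\infty)=1$, and $\chi'>0$ by Eqs. (11) and (12) below. Hence there is exactly one $t>0$ with

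$$
t\,\chi(t)=\ell. \tag{6}
$$

At this value of $t$, define

$$
B=\Delta f+\kappa-t\kappa',\qquad \gamma=1-\chi-t\chi'<1,\qquad T=\frac{B+\sigma_\varepsilon^2}{1-\gamma}. \tag{7}
$$

**Theorem.** *In both models, for every $\ell>0$,*

$$
\mathcal E_{\rm train}\to\chi^2T,\qquad \mathcal E_{\rm test}\to T,\qquad \mathrm{Bias}^2\to B,\qquad \mathrm{Var}\to\gamma T. \tag{8}
$$

*The remaining averages are determined by*

$$
\langle\hat w^2\rangle\to\kappa'+\chi'T,\qquad \langle\hat w_1\hat w_2\rangle\to\kappa', \tag{9}
$$

$$
\begin{aligned}
\mathcal E_{\rm test}&=\langle\Delta\beta^2\rangle+\Delta\varphi\,\langle\hat w^2\rangle+\Delta f+\sigma_\varepsilon^2+o(1),\\
\mathrm{Bias}^2&=\langle\Delta\beta_1\Delta\beta_2\rangle+\Delta\varphi\,\langle\hat w_1\hat w_2\rangle+\Delta f+o(1).
\end{aligned} \tag{10}
$$

*Finally, with $\lambda=M\ell/N_p$, the trace $N_p^{-1}\operatorname{Tr}(\lambda+Z^TZ/N_p)^{-1}$ converges in mean square to $\nu=g/\chi$.*

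The last statement gives the Stieltjes transform of the limiting Hessian spectrum on the negative axis, which determines that spectrum.

As in the derivation of Ref. [1], the ridge-less limit $\ell\downarrow0$ is taken after $M\to\infty$. Assume $\Delta\varphi>0$ in the random features model, so that $g$ is bounded in both models. As $\ell\downarrow0$, both $t$ and $\chi$ decrease to nonnegative limits whose product is zero. Since $\chi=1-\alpha_p+tg$, it follows that $\chi\to\max(1-\alpha_p,0)$.

### B. Linear Regression

Put $A=\alpha_f(1-\kappa)^2$. Differentiating Eq. (4) gives

$$
\kappa'=(1-\kappa)^2,\qquad \chi'=\gamma=A,\qquad B=\Delta f+\kappa^2. \tag{11}
$$

In the ridge-less limit, $\kappa\to\max(1-1/\alpha_f,0)$, and Eq. (8) becomes the following.

| | $\alpha_f<1$ | $\alpha_f>1$ |
|---|---|---|
| $\mathcal E_{\rm train}$ | $\sigma^2(1-\alpha_f)$ | $0$ |
| $\mathcal E_{\rm test}$ | $\dfrac{\sigma^2}{1-\alpha_f}$ | $\dfrac{\alpha_f-1}{\alpha_f}+\dfrac{\sigma^2\alpha_f}{\alpha_f-1}$ |
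| $\mathrm{Bias}^2$ | $\Delta f$ | $\dfrac{(\alpha_f-1)^2}{\alpha_f^2}+\Delta f$ |
| $\mathrm{Var}$ | $\dfrac{\sigma^2\alpha_f}{1-\alpha_f}$ | $\dfrac{\alpha_f-1}{\alpha_f^2}+\dfrac{\sigma^2}{\alpha_f-1}$ |

### C. Random Nonlinear Features Model

Put $A=\alpha_f(1-\kappa)^2$ and $P=\kappa^2+\Delta\varphi$. Differentiating Eq. (5), as done in the Appendix, gives $A<\alpha_p$ and

$$
\kappa'=\frac A{\alpha_p-A},\qquad \chi'=\frac{g^2P}{\alpha_p-A},\qquad B=\Delta f+\kappa^2+P\kappa',\qquad \gamma=A+P\chi'. \tag{12}
$$

In the ridge-less limit, $1-\chi=g(\kappa+\Delta\varphi)=A+gP$ tends to $a=\min(1,\alpha_p)$. Solving for $g$ gives

$$
g=\frac{a-(1+\Delta\varphi)\alpha_f+\sqrt{[a-(1+\Delta\varphi)\alpha_f]^2+4\Delta\varphi\,\alpha_fa}}{2\Delta\varphi}.
$$

For $\alpha_p<1$, we have $\alpha_p-A=gP$, so

$$
B=\Delta f+\kappa,\qquad \gamma=\alpha_p,\qquad \chi^2T=(1-\alpha_p)(\kappa+\sigma^2).
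$$

Here $g$ increases with $\alpha_p$, so $\kappa$ and the bias decrease.

For $\alpha_p>1$, the training error vanishes. The numbers $g,\kappa,A,P$ no longer depend on $\alpha_p$, and $gP=1-A$. Thus

$$
B=\Delta f+\kappa^2+\frac{PA}{\alpha_p-A},\qquad \gamma=A+\frac{(1-A)^2}{\alpha_p-A}.
$$

Both decrease with $\alpha_p$, and hence so do the variance and the test error.

At $\alpha_p=1$, the bias is continuous and positive, while $\gamma\to1$ from both sides. The variance therefore diverges there, even without label noise.

## V. Understanding the solutions

### A. Bias enters the variance exactly as noise does

By Eqs. (7) and (8), the limiting variance is $(B+\sigma_\varepsilon^2)\gamma/(1-\gamma)$. This makes exact, at every ridge, the observation of Ref. [1] that unlearned signal behaves like noise. Moreover, $1-\gamma=d\ell/dt$. The peak in the test error occurs where the effective ridge $t$ becomes infinitely sensitive to the actual ridge $\ell$.

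### B. The order of limits matters

The ensemble averages can be infinite if $\ell\to0$ is taken first. Consider ReLU features with $\sigma_\varepsilon>0$, $N_f\ge2$, and $N_p\le M$, and fix a generic $W$. The features have distinct kinks, so they are linearly independent and $\Sigma=\mathrm E_x[zz^T]$ is positive definite. For the same reason, features $2,\dots,N_p$ remain independent on the half-space where feature 1 vanishes.

With positive probability, $x_2,\dots,x_M$ all lie in that half-space and the other features have full rank on them. If also $Z_{11}>0$, then $Z$ has full column rank, and the noise contributes

$$
\sigma_\varepsilon^2\operatorname{Tr}\Sigma(Z^TZ)^{-1}\ge\sigma_\varepsilon^2\lambda_{\min}(\Sigma)/Z_{11}^2
$$

to the test error. This has infinite mean over $x_1$.

## VI. Conclusions

The formulas of Rocks and Mehta follow from the single identity (1). The features are never replaced by Gaussian ones. Their distribution enters only through moment estimates and the concentration of one bounded random variable. It would be interesting to know whether the same scheme extends to deeper networks or to features learned on independent data.

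## Appendix: Agreement with the Cavity Expressions

**Derivatives.** For random features, Eq. (5) gives

$$
A=g\kappa(1-\kappa)=\frac{g^2\kappa^2}{\alpha_f},\qquad 1-\chi=g(\kappa+\Delta\varphi)=A+gP,\qquad \alpha_p-A=g(t+P).
$$

Using $g$ as the variable, with $t=\alpha_p/g-\Delta\varphi-\kappa$, we find

$$
\frac{d\kappa}{dg}=-\frac A{g^2},\qquad \frac{d\chi}{dg}=-P,\qquad \frac{dt}{dg}=-\frac{\alpha_p-A}{g^2}.
$$

This proves the first two formulas in Eq. (12). They can be rewritten as $(t+P)\kappa'=\kappa-\kappa^2$ and $(t+P)\chi'=gP$, which give the other two.

**Random features.** With $\nu=g/\chi$ and $\ell=\alpha_p\lambda$, Eqs. (5) and (6) become the susceptibility equations of Ref. [1]:

$$
\kappa=\frac1{1+\chi\nu/\alpha_f},\qquad \nu=\frac1{\lambda+\chi(\kappa+\Delta\varphi)/\alpha_p},\qquad \chi=\frac1{1+\nu(\kappa+\Delta\varphi)}.
$$

That paper sets $\omega=\chi\kappa/\alpha_f$ and $\phi=-\nu\kappa$, and gives its answer as the solution of a linear system with an auxiliary unknown $u$:

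$$
\begin{aligned}
\alpha_p\langle\hat w^2\rangle&=\nu^2\big(\alpha_fu+\Delta\varphi\langle\Delta y^2\rangle\big),\\
u&=\kappa^2\langle\Delta y^2\rangle/\alpha_f+\omega^2\big(1+\langle\hat w^2\rangle\big),\\
\langle\Delta y^2\rangle&=\chi^2\big(\langle\Delta\beta^2\rangle+\Delta\varphi\langle\hat w^2\rangle+\sigma^2\big),\\
\langle\Delta\beta^2\rangle&=\kappa^2\big(1+\langle\hat w^2\rangle\big)+\phi^2\langle\Delta y^2\rangle/\alpha_f .
\end{aligned}
$$

Write $\langle\Delta y^2\rangle=\chi^2\tau$, and note that $\alpha_f\nu^2\omega^2=\chi^2\phi^2/\alpha_f=A$. The first two equations reduce to $\langle\hat w^2\rangle=\kappa'+\chi'\tau$. The last two then give

$$
\tau=\kappa^2+\sigma^2+P\langle\hat w^2\rangle+A\tau=B+\sigma_\varepsilon^2+\gamma\tau .
$$

Hence $\tau=T$, and the unique solution agrees with Eqs. (8)–(10). The overlaps $\langle\hat w_1\hat w_2\rangle$ and $\langle\Delta\beta_1\Delta\beta_2\rangle$ of Ref. [1] are

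$$
\frac{A/\alpha_p}{1-A/\alpha_p}=\kappa',\qquad \frac{\kappa^2}{1-A/\alpha_p}=B-\Delta f-\Delta\varphi\,\kappa',
$$

again in agreement with Eqs. (9) and (10).

**Linear regression.** Equations (4) and (6) become $\chi=1/(1+\nu)$ and $\nu=1/(\lambda+\chi/\alpha_f)$, with $\kappa=\lambda\nu$ and $A=\chi^2\nu^2/\alpha_f$. The theorem gives the limits

$$
\langle\hat w^2\rangle=(1-\kappa)^2+AT,\qquad \langle\Delta\beta^2\rangle=\kappa^2+AT,\qquad \langle\Delta\beta_1\Delta\beta_2\rangle=\kappa^2,
$$

together with $\langle\Delta y^2\rangle=\chi^2T=\chi^2(\langle\Delta\beta^2\rangle+\sigma^2)$. These are the finite-$\lambda$ equations of Ref. [1].

---

# Supplemental Material

## S1. Proof of the Theorem

### A. Notation Conventions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $\xi=O_*(c_M)$ means that $(\mathrm E|\xi|^q)^{1/q}=O(c_M)$ as $M\to\infty$, for each fixed $q\ge1$. By Hölder's inequality, such bounds can be multiplied.

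We use three textbook facts.

- **Poincaré inequality [16].** If $G$ is a standard Gaussian vector and $F$ is bounded and continuously differentiable, then $\operatorname{Var}F(G)\le\mathrm E\|\nabla F(G)\|^2$.
- **Hermite expansion [17].** Let $G,\tilde G$ be jointly Gaussian and standard, with correlation $\rho$. If $h,\tilde h$ are square integrable with orthonormal Hermite coefficients $h_k,\tilde h_k$, then $\operatorname{Cov}[h(G),\tilde h(\tilde G)]=\sum_{k\ge1}h_k\tilde h_k\rho^k$.
- **Concave limits [18].** If finite concave functions $F_M$ converge pointwise to a finite $F$ on $(0,\infty)$, the convergence is locally uniform. If also $t_M\to t>0$ and $F$ is differentiable at $t$, then any supergradients of $F_M$ at $t_M$ converge to $F'(t)$.

### B. Nonlinear Function Statistics

**Lemma 1.** *Let $u,v$ be independent $N(0,I_{N_f}/N_f)$ vectors, and let $h,\tilde h$ be admissible. Then*

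$$
\begin{aligned}
\mathrm E_x\,h(u\cdot x)&=\langle h\rangle+O_*(M^{-1/2}),\\
\big\|\mathrm E_x[x\,h(u\cdot x)]-\langle h'\rangle u\big\|&=O_*(M^{-1/2}),\\
\operatorname{Cov}_x[h(u\cdot x),\tilde h(v\cdot x)]&=\langle h'\rangle\langle\tilde h'\rangle\,u\cdot v+O_*(M^{-1}).
\end{aligned}
$$

*Proof.* Let $h_k(s)$ be the Hermite coefficients of $h(s\,\cdot)$. Admissibility gives $\sum_kh_k(s)^2\le Ce^{Cs^2}$. The coefficients $h_0(s)=\mathrm E\,h(sG)$ and $h_1(s)=\mathrm E[Gh(sG)]$ are smooth in $s>0$, because a change of variables moves $s$ into the Gaussian density. Therefore

$$
|h_k(s)-h_k(1)|\le C|s-1|e^{Cs^2},\qquad k=0,1 .
$$

Take $s=\|u\|$. Since $N_fs^2$ is chi-squared, $s-1=O_*(M^{-1/2})$ and $e^{Cs^2}=O_*(1)$. Hence $h_0(s)-\langle h\rangle$ and $h_1(s)-\langle h'\rangle s$ are $O_*(M^{-1/2})$. This proves the first two claims, since $\mathrm E_x[x\,h(u\cdot x)]=h_1(s)u/s$.

The cosine $\rho$ of the angle between $u$ and $v$ is $O_*(M^{-1/2})$. In the Hermite expansion of the covariance, the term $k=1$ is therefore $\langle h'\rangle\langle\tilde h'\rangle\,u\cdot v+O_*(M^{-1})$. By Cauchy–Schwarz, the remaining terms sum to $\rho^2O_*(1)$. ∎

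Define

$$
m=\mathrm E_xz,\qquad \mu=\mathrm E_xy^*,\qquad \Sigma=\mathrm E_x[zz^T],\qquad b=\mathrm E_{x,\varepsilon}[zy],\qquad S=W^TW+\Delta\varphi\,I .
$$

Apply Lemma 1 entry by entry, using its first claim also for powers of $f$ and $\varphi$. This gives $\|z\|^2=O_*(M)$, $\mathrm Ey^2\to1+\sigma^2$, and

$$
\begin{aligned}
\Sigma&=S+D+mm^T,&\qquad \mathrm E\|D\|_F^2&=O(1),\\
b&=W^T\beta+\eta+\mu m,& \mathrm E\|\eta\|^2+\mathrm E\mu^2&=O(M^{-1}).
\end{aligned} \tag{S1}
$$

Indeed, for random features the diagonal entries of $D$ are $O_*(M^{-1/2})$. Its other entries and those of $\eta$ are $O_*(M^{-1})$. For linear regression, $D=0$, $m=0$, and the bound on $\eta$ is the second claim.

Next, let $K=\mathrm E[\mathbf y\mathbf y^T\mid X,W]$. Apply Lemma 1 with $x_a/\sqrt{N_f}$ and $x_b/\sqrt{N_f}$ as $u$ and $v$, and with $\sqrt{N_f}\,\beta$ as $x$. Since $\langle f\rangle=0$, the off-diagonal entries of $K$ are $O_*(M^{-1/2})$. Its diagonal entries are $O_*(1)$. The same is true of $W^TW$ and $XX^T/N_f$, so

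$$
\mathrm E\|K\|_F^2+\mathrm E\|W^TW\|_F^2+\mathrm E\|XX^T/N_f\|_F^2=O(M). \tag{S2}
$$

### C. Removing One Data Point

Delete the first row of $Z$ and $\mathbf y$ to obtain $Z_-$ and $\mathbf y_-$. Put

$$
R=(Z_-^TZ_-+M\ell)^{-1},\qquad \hat w_-=RZ_-^T\mathbf y_-,\qquad r=y_1-z_1\cdot\hat w_- .
$$

The normal equation for Eq. (2), and the same equation with its first term separated, are

$$
\ell\hat w=\frac1M\sum_az_a\Delta y_a,\qquad \hat w=\hat w_-+Rz_1\Delta y_1. \tag{S3}
$$

Taking the inner product of the second equation with $z_1$ gives $r=(1+z_1^TRz_1)\Delta y_1$. This holds for every label vector, so we may compare coefficients of $y_1$ using Eq. (3). We obtain

$$
\Delta y_1=H_{11}r,\qquad 1\le\frac1{H_{11}}=1+z_1^TRz_1\le1+\frac{\|z_1\|^2}{M\ell}=O_*(1). \tag{S4}
$$

Let $\chi_M=\mathrm EH_{11}\le1$. By Eq. (S4) and Jensen's inequality, $\chi_M$ is bounded away from zero.

**Lemma 2.** *We have $\operatorname{Var}H_{11}\to0$ and $\mathrm E(1-\chi_M/H_{11})^4\to0$.*

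*Proof.* Put $U=Z/\sqrt{M\ell}$. The singular value decomposition gives $\|H\|\le1$ and $\|HU\|\le1/2$. Since $dH=-H(dU\,U^T+U\,dU^T)H$, any two feature matrices satisfy

$$
\|H(Z)-H(\tilde Z)\|_F\le\frac{\|Z-\tilde Z\|_F}{\sqrt{M\ell}}. \tag{S5}
$$

Suppose first that $\varphi$ is smooth with $|\varphi'|\le C$. Then $Z=\varphi(XW)$ satisfies

$$
\|dZ\|_F\le C\big(\|W\|\,\|dX\|_F+\|X\|\,\|dW\|_F\big).
$$

Apply the Poincaré inequality in the standard Gaussian variables $(X,\sqrt{N_f}\,W)$, or in $X$ alone for linear regression. By Eqs. (S5) and (S2),

$$
\operatorname{Var}H_{11}\le\frac{C^2}{M\ell}\,\mathrm E\Big[\|W\|^2+\frac{\|X\|^2}{N_f}\Big]=O(M^{-1/2}).
$$

For general $\varphi$, take a smooth compactly supported $\tilde\varphi$, and form $\tilde Z$ and $\tilde H$ from it. The bound just proved applies to $\tilde H_{11}$. Exchangeability of the data points, Eq. (S5), and Lemma 1 give

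$$
\mathrm E(H_{11}-\tilde H_{11})^2\le\frac{\mathrm E\|H-\tilde H\|_F^2}M\le\frac{\mathrm E\|Z-\tilde Z\|_F^2}{M^2\ell}\to\frac{\alpha_p}\ell\big\langle(\varphi-\tilde\varphi)^2\big\rangle .
$$

The right side can be made arbitrarily small, so $\operatorname{Var}H_{11}\to0$.

Finally, $|H_{11}-\chi_M|\le1$, so Cauchy–Schwarz and Eq. (S4) give

$$
\mathrm E(1-\chi_M/H_{11})^4\le\big(\operatorname{Var}H_{11}\cdot\mathrm EH_{11}^{-8}\big)^{1/2}\to0 .\qquad∎
$$

### D. The Loss Identity

Define the optimal training and population losses by

$$
\begin{aligned}
L_M(\ell)&=\mathrm E\min_w\Big\{\frac1M\|\mathbf y-Zw\|^2+\ell\|w\|^2\Big\}=\frac1M\mathrm E[\mathbf y^TH\mathbf y]=\mathrm E[y_1\Delta y_1],\\
\Phi_M(t)&=\mathrm E\min_w\big\{\mathrm E_{x,\varepsilon}(y-z\cdot w)^2+t\|w\|^2\big\}=\mathrm E\big[y^2-b^T(\Sigma+t)^{-1}b\big].
\end{aligned}
$$

Besides the actual teacher, we use a *probe teacher* $y=z_J(x)$. It has no noise, and the index $J$ is uniform on $\{1,\dots,N_p\}$, drawn once and independently of everything else. We define $K$, $b$, $r$, $L_M$, and $\Phi_M$ for the probe by the same formulas, and $\mathrm E_{\mathcal D}$ holds $J$ fixed. The matrix $H$ and the number $\chi_M$ do not depend on the teacher.

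Put $t_M=\ell/\chi_M$, and let $w_*=(\Sigma+t_M)^{-1}b$ be the population minimizer at this ridge.

**Lemma 3.** *For either teacher, let $e=\Delta y_1-\chi_Mr$ and $\delta=\mathrm E_{\mathcal D}\hat w_--w_*$. Then*

$$
\mathrm Ee^2\to0,\qquad \mathrm E\big[\|\delta\|^2+\delta^T\Sigma\delta\big]\to0,\qquad L_M(\ell)=\chi_M\Phi_M(t_M)+o(1).
$$

*Proof.* We have $\mathrm E[\Delta y_1^2\mid X,W]=(HKH)_{11}$, and this variable has a bounded second moment. For the actual teacher, exchangeability and Eq. (S2) give

$$
\mathrm E(HKH)_{11}^2\le\frac1M\mathrm E\|K\|_F^2=O(1).
$$

For the probe, $K=ZZ^T/N_p$, so $\|HKH\|\le M\ell/(4N_p)$. By Eq. (S4), Cauchy–Schwarz, and Lemma 2,

$$
\mathrm Ee^2=\mathrm E\big[(1-\chi_M/H_{11})^2(HKH)_{11}\big]\to0 .
$$

Similarly, by Eq. (S3), the vector $v=\mathrm E_{\mathcal D}(\hat w-\hat w_-)$ satisfies

$$
\mathrm E\|v\|^2\le\frac{\mathrm E\big[\|z_1\|^2(HKH)_{11}\big]}{(M\ell)^2}=O(M^{-1}).
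$$

Now average the normal equation over $\mathcal D$. Given the teacher and $W$, the vector $\hat w_-$ is independent of the first data point, so

$$
\ell\,\mathrm E_{\mathcal D}\hat w=\mathrm E_{\mathcal D}[z_1\Delta y_1]=\chi_M\big(b-\Sigma\,\mathrm E_{\mathcal D}\hat w_-\big)+\mathrm E_{\mathcal D}[z_1e].
$$

Subtracting $\ell w_*=\chi_M(b-\Sigma w_*)$ leaves

$$
(\ell+\chi_M\Sigma)\,\delta=\mathrm E_{\mathcal D}[z_1e]-\ell v .
$$

Take the inner product with $\delta$. Since $\mathrm E_{\mathcal D}(z_1\cdot\delta)^2=\delta^T\Sigma\delta$, the right side becomes at most $(\delta^T\Sigma\delta)^{1/2}(\mathrm E_{\mathcal D}e^2)^{1/2}+\ell\|\delta\|\|v\|$. Another use of Cauchy–Schwarz gives

$$
\ell\|\delta\|^2+\chi_M\,\delta^T\Sigma\delta\le\frac{\mathrm E_{\mathcal D}e^2}{\chi_M}+\ell\|v\|^2 .
$$

Taking expectations proves the second claim. No bound on $\|\Sigma\|$ was used, which is why the activation need not be centered.

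Finally,

$$
L_M(\ell)=\chi_M\mathrm E[y_1r]+\mathrm E[y_1e]=\chi_M\Phi_M(t_M)-\chi_M\mathrm E[y_1\,z_1\cdot\delta]+\mathrm E[y_1e].
$$

The last two terms tend to zero by Cauchy–Schwarz, since $\mathrm Ey_1^2$ is bounded. ∎

### E. Self-consistency Equations

For the probe teacher, both losses are traces. Using $HZZ^T=M\ell(I-H)$ and the fact that $b$ is the $J$th column of $\Sigma$, we find

$$
L_M(\ell)=\frac{M\ell}{N_p}(1-\chi_M),\qquad \Phi_M(t)=\frac t{N_p}\mathrm E\operatorname{Tr}\Sigma(\Sigma+t)^{-1}.
$$

Lemma 3 therefore gives

$$
\chi_M=C_M(t_M)+o(1),\qquad C_M(t)=1-\frac1M\mathrm E\operatorname{Tr}\Sigma(\Sigma+t)^{-1}. \tag{S6}
$$

From here on, the teacher is the actual one.

**Lemma 4.** *For each $t>0$, we have $C_M(t)\to\chi(t)$ and $\Phi_M(t)\to\Phi(t):=\sigma^2+\kappa(t)$. Moreover, $t_M$ converges to the solution $t$ of Eq. (6), and $\chi_M\to\chi(t)$.*

*Proof.* In each model, the second sentence follows from the first. The sequence $t_M$ stays in a compact subset of $(0,\infty)$, and the concave functions $C_M$ converge locally uniformly. By Eq. (S6), every limit point of $t_M$ solves $\ell/t=\chi(t)$, which has only one solution.

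To prove the first sentence, put $Q=(\Sigma+t)^{-1}$ and $Q_0=(S+t)^{-1}$. The matrix $S+D$ is a covariance matrix, so adding $mm^T$ changes its resolvent by a matrix of rank at most one and norm at most $1/t$. With the resolvent identity, this gives

$$
\|Q-Q_0\|_F\le\frac1t+\frac{\|D\|_F}{t^2}.
$$

By Eqs. (S1) and (S2), replacing $Q$ by $Q_0$ changes $\mathrm E\operatorname{Tr}Q$ and $\mathrm E\operatorname{Tr}WQW^T$ by $O(M^{1/2})$.

Also, $\Sigma\succeq mm^T$ implies $m^TQm\le1$. Hence

$$
\|Q^{1/2}(b-W^T\beta)\|\le|\mu|+\|\eta\|/\sqrt t,
$$

which tends to zero in mean square. Since $\mathrm E\,b^TQb\le\mathrm Ey^2$ is bounded, averaging over $\beta$ gives $\mathrm E\,b^TQb=N_f^{-1}\mathrm E\operatorname{Tr}WQW^T+o(1)$. Therefore

$$
\Phi_M(t)=\sigma^2+\kappa_M+o(1),\qquad C_M(t)=1-\alpha_p+tg_M+o(1),
$$

where

$$
\kappa_M=1-\frac1{N_f}\mathrm E\operatorname{Tr}WQ_0W^T,\qquad g_M=\frac1M\mathrm E\operatorname{Tr}Q_0 .
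$$

It remains to show that $\kappa_M\to\kappa(t)$ and $g_M\to g(t)$.

*Linear regression.* Here $Q_0=I/(1+t)$, which gives Eq. (4). The lemma is now proved for this model. In particular, $\mathrm EH_{11}$ converges to a number $\chi>0$ satisfying

$$
1-\chi=\frac{\alpha_f\chi}{\chi+\ell}. \tag{S7}
$$

*Random features.* Put $s=t+\Delta\varphi$. Then $I-WQ_0W^T=(I+WW^T/s)^{-1}$. This is the matrix $H$ for linear regression with design $\sqrt{N_f}\,W$, which has $N_f$ data points, $N_p$ features, and ridge $s$. By the case just proved, $\kappa_M$ converges to a number $\kappa>0$, and Eq. (S7) reads

$$
\alpha_f(1-\kappa)=\frac{\alpha_p\kappa}{\kappa+s}.
$$

Taking the trace of $Q_0(W^TW+s)=I$ gives $N_f(1-\kappa_M)+sMg_M=N_p$. Hence $g_M\to g=\alpha_p/(\kappa+s)$, and $\alpha_f(1-\kappa)=g\kappa$. These two relations are Eq. (5). ∎

### F. Training Error, Test Error, Bias, and Variance

By Lemmas 3 and 4, for every $\ell>0$,

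$$
L_M(\ell)\to L(\ell)=\chi(t)\Phi(t),\qquad \ell=t\chi(t).
$$

The function $L$ is differentiable, because $d\ell/dt=\chi+t\chi'>0$. Equation (7) can be written as

$$
\Phi-t\kappa'=B+\sigma_\varepsilon^2=(\chi+t\chi')T .
$$

**Training error.** As an average of minima of affine functions, $L_M$ is concave, with supergradient $\mathrm E\|\hat w\|^2$ at $\ell$. Therefore

$$
\mathrm E\|\hat w\|^2\to\frac{dL}{d\ell}=\frac{\chi'\Phi+\chi\kappa'}{\chi+t\chi'}=\kappa'+\chi'T,
$$

$$
\mathcal E_{\rm train}=L_M(\ell)-\ell\,\mathrm E\|\hat w\|^2\to\chi\,(\Phi-t\kappa'-t\chi'T)=\chi^2T .
$$

**Test error.** We have $\mathcal E_{\rm train}=\mathrm E(\chi_Mr+e)^2$ and $\mathrm Ee^2\to0$. Thus $\mathrm Er^2$, which is the test error of $\hat w_-$, tends to $T$.

**Bias.** The function $\Phi_M$ is concave, with supergradient $\mathrm E\|w_*\|^2$ at $t_M$. Hence $\mathrm E\|w_*\|^2\to\kappa'$ and

$$
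\mathrm E(y^*-z\cdot w_*)^2=\Phi_M(t_M)-t_M\mathrm E\|w_*\|^2-\sigma_\varepsilon^2\to B .
$$

By the bound on $\delta$ in Lemma 3, both limits persist when $w_*$ is replaced by $\mathrm E_{\mathcal D}\hat w_-$.

To pass from $\hat w_-$ to $\hat w$, apply these results with $M+1$ data points and ridge $M\ell/(M+1)$. The fit with one point deleted is then exactly the estimator (2). The variance tends to $T-B-\sigma_\varepsilon^2=\gamma T$. This proves Eqs. (8) and (9).

**Hessian.** The matrices $Z^TZ$ and $ZZ^T$ have the same nonzero eigenvalues, so

$$
\lambda\operatorname{Tr}(\lambda+Z^TZ/N_p)^{-1}=N_p-M+\operatorname{Tr}H .
$$

By exchangeability and Lemmas 2 and 4, $\operatorname{Tr}H/M\to\chi$ in mean square. Dividing by $N_p\lambda=M\ell$ gives the limit $(\alpha_p-1+\chi)/\ell=g/\chi$.

### G. Residual Parameter Errors

Only Eq. (10) remains. Let $w$ be either $\hat w$ or $\bar w$. By Eq. (S1),

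$$
\begin{aligned}
\mathrm E_x(y^*-z\cdot w)^2={}&\|\beta-Ww\|^2+\Delta\varphi\|w\|^2+\big(\operatorname{Var}_xy^*-\|\beta\|^2\big)\\
&-2\eta\cdot w+w^TDw+(\mu-m\cdot w)^2 .
\end{aligned}
$$

The mean of the third term tends to $\Delta f$. Since $\mathrm E\|w\|^2$ is bounded, Eq. (S1) makes $\eta\cdot w$ and $\mu$ negligible. We must show that $\mathrm E[w^TDw]$ and $\mathrm E(m\cdot w)^2$ tend to zero.

Write $\hat w=F\mathbf y$, where $F=Z^TH/(M\ell)$ and $\|F\|^2\le1/(4M\ell)$. For both choices of $w$, Jensen's inequality gives

$$
0\preceq\Gamma:=\mathrm E[ww^T\mid W]\preceq\mathrm E[FKF^T\mid W].
$$

Thus $\mathrm E\|\Gamma\|_F^2=O(M^{-1})$ by Eq. (S2). Since $D$ depends only on $W$, we get $\mathrm E[w^TDw]=\mathrm E\operatorname{Tr}D\Gamma\to0$.

For the last term, let $\bar z=Z^T\mathbf 1/M$ be the sample mean of the features. Given $W$, each coordinate of $\bar z-m$ is an average of $M$ independent centered variables. Its unconditional fourth moment is therefore $O(M^{-2})$, so $\mathrm E\|\bar z-m\|^4=O(1)$. Also, $F^T\bar z=(I-H)\mathbf 1/M$ has norm at most $M^{-1/2}$. Together these give $\mathrm E\|F^Tm\|^4=O(M^{-2})$, and hence

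$$
\mathrm E(m\cdot w)^2=\mathrm E[m^T\Gamma m]\le\mathrm E\big[\|F^Tm\|^2\,\|K\|_F\big]=O(M^{-1/2}).
$$

This proves Eq. (10) and completes the proof of the theorem. ∎
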